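\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ts}{\Theta_\star}
\newcommand{\tf}[1]{\|#1\|_F}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pinv}{\operatorname{pinv}}

\title{Efficient Learning of Unstable State Equations\\ with ReLU Activations and Arbitrary Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
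We consider the problem of learning the weights $A\in\R^{n\times n}$ and $B\in\R^{n\times p}$ of the state equation $h_{t+1}=\phi(Ah_t+Bu_t+d_t)$ from one trajectory of length $N$. The inputs $u_t$ are Gaussian and $B$ has full row rank. The matrix $A$ is arbitrary, so the states may be chaotic or grow exponentially. The disturbance $d_t$ is any unobserved bounded sequence independent of the inputs, and $\phi$ may be ReLU, leaky ReLU or tanh. We give a polynomial-time algorithm whose squared error has the minimax order $n(n+p)/N$. The guarantee holds under an activity condition that can be checked on the data. For ReLU, it asks that each neuron often fire just after each other neuron, and for leaky ReLU it always holds. For activations with slope bounded away from zero and additive Gaussian noise of unknown covariance, we also show that a modified stochastic gradient descent converges linearly to the minimax error, for every $A$, once $N\gtrsim n+p$. The proofs condition each state on both its past and its future, and they use no bound on the size of the states.
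\end{abstract}

\section{Introduction}
Recurrent neural networks, firing-rate models in neuroscience and many nonlinear control systems share one building block. A state $h_t\in\R^n$ is updated from an input $u_t\in\R^p$ by
\begin{equation}\label{main rel}
h_{t+1}=\phi(Ah_t+Bu_t+d_t),
\end{equation}
where $\phi$ acts entrywise and $d_t$ collects influences that are not measured. A basic question is when the weights $A,B$ can be learned efficiently from a single run.

Oymak \cite{oymak} answered this for Gaussian inputs and $B$ of full row rank, under three restrictions: there is no disturbance, the slope of $\phi$ is bounded away from zero, and $\|A\|<1$. Stochastic gradient descent (SGD) then recovers the weights from a number of samples nearly linear in $n+p$. For unstable systems, his method restarts the system order $n+p$ times and keeps one sample from each run.

Each restriction avoids a real obstacle. With noise, least squares is inconsistent even for the planar linear system $h_{t+1}=1.1h_t+w_t$ \cite{pm,sr}. A disturbance that is biased or correlated in time is confounded with the state. ReLU hides the pre-activation whenever it is negative, and the samples that remain are selected according to the disturbance. We show that the three obstacles can be overcome together.

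\medskip
\noindent{\bf Contributions:} Our main result, Theorem \ref{main thm}, concerns \eqref{main rel} with any matrix $A$, any bounded disturbance independent of the inputs, and a class of activations that includes ReLU. A logarithmic number of convex programs recovers the weights with squared Frobenius error $O(n(n+p)/N)$, which is optimal. The bound is polynomial in $\|A\|$ and does not involve a mixing time, the initial state or the size of the trajectory. Our second result, Theorem \ref{sgd thm}, treats Gaussian noise added after the activation. For the activations of \cite{oymak}, a preconditioned and projected SGD reaches the same rate for every $A$ once $N\geq C(n+p)$, where $C$ is an absolute constant. It corrects each target by a multiple of the \emph{next} input. To our knowledge, these are the first polynomial-time guarantees for noisy nonlinear state equations that allow exponential growth.

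\subsection{Related Work}
\noindent{\bf Nonlinear state equations:} After \cite{oymak}, stable systems were studied by Bahmani and Romberg \cite{br}, Sattar and Oymak \cite{so}, Foster, Rakhlin and Sarkar \cite{frs}, and Ziemann and Tu \cite{zt}. The closest results are those of Jain, Kowshik, Nagaraj and Netrapalli \cite{jknn}. They learn $h_{t+1}=\phi(Ah_t)+w_t$ without mixing when the slope of $\phi$ is bounded below. Their bound contains the logarithm of the size of the states, so it covers growth factors $1+O(1/N)$ but does not give consistency for explosive systems. They also show that ReLU can require exponentially many samples, so some condition on the activity of the neurons is needed. Siriya et al.\ \cite{szn} treat linearly parametrized systems of subexponential growth. Several of these papers need no inputs, whereas we keep the input model of \cite{oymak}.

\noindent{\bf Linear dynamical systems:} The classical analysis of least squares requires the smallest eigenvalue of the Gram matrix to dominate the logarithm of the largest \cite{lw}. Finite-sample bounds are known for marginally stable systems \cite{smt} and for explosive systems whose unstable eigenvalues have geometric multiplicity one \cite{ftm,sr}. Simchowitz, Boczar and Recht \cite{sbr} allow adversarial disturbances in non-explosive systems. Phillips and Magdalinos \cite{pm} trace the failure of least squares to a component of the state that depends on future noise, and repair it with instrumental variables. Al-Tawaha, Jin and Aljanaideh \cite{aja} use non-causal models to identify unstable linear plants in closed loop. Our use of future inputs is related to these two works, but we have no eigendecomposition to rely on.

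\noindent{\bf Statistical tools:} Conditioning on alternate sites of a Markov field is Besag's coding method \cite{besag}. We combine it with integration by parts \cite{stein}, as in score matching \cite{hyv}, and with the small-ball method \cite{km}. The SGD algorithm uses the GLMtron update \cite{kkks}, preconditioned as in \cite{jknn} and sampled as in \cite{sv}. Its target correction splits a Gaussian vector into independent parts, a device also used in selective inference \cite{ry}.

\section{Problem Setup}\label{setup sec}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $s_{\min}$ for the smallest singular value and $\odot$ for the entrywise product. The letters $c,C$ denote positive absolute constants that may change between occurrences. The absolute constants $C_0,C_1$ in the algorithms are fixed and sufficiently large.

\medskip
\noindent{\bf Setup:} To cover both noise models, let
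\begin{equation}\label{model}
z_t=Ah_t+Bu_t+d_t,\qquad h_{t+1}=\phi(z_t)+w_t,\qquad 0\leq t\leq N.
\end{equation}
We observe the inputs and the states. Put $x_t=[h_t^T~u_t^T]^T$ and $\Ts=[A~B]$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The activation $\phi$ is known, nondecreasing and $1$-Lipschitz. The inputs are i.i.d.\ $\Nn(0,I_p)$ and independent of $(h_0,(d_t),(w_t))$. Finally, $p\geq n$, $s_{\min}(B)\geq1$ and $(1+\|A\|)\|B\|\leq\rho$.
\end{assumption}

The bound $s_{\min}(B)\geq1$ is a choice of units. Given any lower bound $s>0$, divide the states by $s$ and replace $\phi(z)$ by $\phi(sz)/s$.

We take $N=2M$ even, let $S=\{1,3,\dots,N-1\}$, and write $\av{f_t}=M^{-1}\sum_{t\in S}f_t$. A number $m\geq n+p$ sets the failure probability $e^{-m}$, and the reader may take $m=n+p$. Two unknown $p\times n$ matrices will be important:
\[
P=B^T(BB^T)^{-1},\qquad K=PA.
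\]
For $B'\in\R^{n\times p}$, let $\pinv(B')$ be the pseudo-inverse of the matrix obtained by raising every singular value of $B'$ that is below $1$ to $1$.

\medskip
\noindent{\bf Approach:} Suppose that $w_t=0$ and that $|d_{t,i}|\leq\sigma$ for all $t,i$, where $\sigma>0$. A \emph{gate} $\chi$ marks the pre-activations that can be read from the states. We allow two choices:
\begin{equation}\label{gate}
\begin{aligned}
\chi(z)&=1&&\text{if $\phi$ is strictly increasing on $\R$},\\
\chi(z)&=\min\{\max\{z,0\},1\}&&\text{if $\phi$ is strictly increasing on $[0,\infty)$}.
\end{aligned}
\end{equation}
The second choice covers ReLU. The quantities
\[
g_{t,i}=\chi(z_{t,i}),\qquad g'_{t,i}=\chi'(z_{t,i}),\qquad s_{t,i}=\phi'(z_{t,i})
\]
lie in $[0,1]$. Almost surely, they exist and are determined by $h_{t+1,i}$. For a candidate $\Theta$, define the residual $r_t=z_t-\Theta x_t$. Its entry $r_{t,i}$ can be computed whenever $g_{t,i}>0$, which includes every case with $g'_{t,i}>0$.

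We test the residuals against the inputs. For a scalar sequence $f=(f_t)_{t\in S}$, define vectors in $\R^p$ by
\[
\mu_0(f)=\av{f_tu_t},\qquad \mu_j(f)=\av{f_ts_{t,j}u_{t+1}}\quad(1\leq j\leq n).
\]
The optimization variables are $\Theta$ and scalar offsets $\lambda_i,\lambda_{ij}$ for $1\leq i,j\leq n$. They determine the sequences
\[
f^i_t=g_{t,i}(r_{t,i}-\lambda_i),\qquad f^{ij}_t=g_{t+1,i}(r_{t+1,i}-\lambda_{ij}).
\]
Let $\Cc$ be the convex set on which, for all $i,j$,
\begin{align}
&|\lambda_i|,\ |\lambda_{ij}|\leq2\sigma,\quad\text{and}\quad|r_{t,i}|\leq2\sigma\ \text{ for all $1\leq t\leq N$ with }g_{t,i}>0,\label{c1}\\
&\av{g'_{t,i}(r_{t,i}-\lambda_i)}=0,\label{c2}\\
&|\mu_0(f^i)|,\ |\mu_j(f^i)|,\ |\mu_j(f^{ij})|\leq C_0\sigma\rho\sqrt{m/M},\label{c3}\\
&\|\av{(g_{t+1}\odot r_{t+1})u_t^T}\|\leq2(1+\sigma\rho).\label{c4}
\end{align}
Given estimates $\hat P,\hat K$ with columns $\hat p_j,\hat k_j$, define two convex functions on $\Cc$:
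\[
\Lc_1(\hat K)=\big\|[\hat k_j^T\mu_j(f^i)]_{ij}\big\|_F,\qquad
\Lc_2(\hat P,\hat K)=\big\|[\hat p_j^T\mu_0(f^{ij})-\hat k_j^T\mu_j(f^{ij})]_{ij}\big\|_F.
\]
The dependence on the point of $\Cc$ is suppressed. Algorithm \ref{algo 1} alternates between minimizing these losses and updating $\hat P,\hat K$. Each minimum is needed only up to the additive error
\begin{equation}\label{eps}
\eps=\sigma\sqrt{nm/M}.
\end{equation}

\begin{algorithm}[t]
\caption{Learning under arbitrary bounded disturbances}\label{algo 1}
\begin{algorithmic}[1]
\State {\bf Inputs:} One trajectory and the bounds $\sigma,\rho$.
\State $\hat K\gets0$
\For{$\lceil\log(\rho n)\rceil+2$ rounds}
\State Minimize $\Lc_1(\hat K)$ over $\Cc$ to obtain $\Theta=[A'~B']$. Set $\hat P\gets\pinv(B')$.
\State Minimize $\Lc_1(\hat K)+\Lc_2(\hat P,\hat K)$ over $\Cc$ to obtain $\hat\Theta=[\hat A~\hat B]$.
\State $\hat K\gets\hat P\hat A$
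\EndFor
\State \Return $\hat\Theta$
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Preliminaries}
Suppose that $\phi$ is ReLU and that neuron $i$ never fires immediately after neuron $j$. Decreasing $A_{ij}$ then leaves the trajectory unchanged, so this weight cannot be learned. The next definition is a quantitative way to exclude this.

\begin{definition}[$\alpha$-active trajectory]
For $\alpha>0$, a trajectory is $\alpha$-active if $\av{g_{t,i}}\geq\alpha$ and $\av{s_{t,j}\,g_{t+1,i}}\geq\alpha$ for all $i,j$.
\end{definition}

The best $\alpha$ can be computed from the data. Following \cite{oymak}, call $\phi$ \emph{$\beta$-increasing} if $\phi'\geq\beta>0$ almost everywhere. With $\chi=1$, such an activation always gives a $\beta$-active trajectory. For tanh, $\alpha$ is the smallest average slope of a neuron. For ReLU it is a rate of consecutive firing. For example, if $A$ has nonnegative entries, then $z_{t,i}\geq(Bu_t)_i-\sigma$ for $t\geq1$. Hoeffding's inequality then gives, with high probability, a lower bound on $\alpha$ that depends only on $\sigma$, whatever the spectral radius.

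The analysis of \cite{oymak} bounds the empirical covariance of $x_t$ from both sides. An unstable system has no useful upper bound, but the lower bound survives.

\begin{lemma}[Data matrix]\label{excite}
Suppose that $\phi$ is $\beta$-increasing and $N\geq Cm$. For arbitrary $d_t,w_t$ in \eqref{model}, with probability at least $1-e^{-2m}$,
\[
\av{x_tx_t^T}\succeq c\,\beta^2\rho^{-4}I_{n+p}.
\]
\end{lemma}

\subsection{Learning from a Single Trajectory}
\begin{theorem}[Main result]\label{main thm}
Consider \eqref{main rel} under Assumption \ref{ass}, with $|d_{t,i}|\leq\sigma$ and a gate as in \eqref{gate}. With probability at least $1-e^{-m}$, the following holds for every $\alpha>0$. If the trajectory is $\alpha$-active,
\[
N\geq\frac{Cm}{\alpha^2}\qquad\text{and}\qquad
\delta_N:=C\,\frac{\rho^4(1+\sigma\rho)}{\alpha^2}\;\sigma\sqrt{\frac{nm}{N}}\leq1,
\]
then the output of Algorithm \ref{algo 1} satisfies $\tf{\hat\Theta-\Ts}\leq\delta_N$.
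\end{theorem}

\noindent{\bf Sample complexity:} When $\rho$, $\sigma$ and $1/\alpha$ are bounded, Frobenius error $\delta\leq1$ is reached with
\[
N\asymp(n+p)\Big(1+\frac{\sigma^2n}{\delta^2}\Big)
\]
samples. Lemma \ref{lower} shows that the second term is needed even when $A=0$ is known and the disturbance is i.i.d.\ and centered. Instability, confounding and censoring therefore cost only a constant factor in this regime. The disturbance may be deterministic, biased or larger than the input, and the error still tends to zero. We have not optimized the powers of $\rho$ and $\alpha$.

\noindent{\bf Computational complexity:} The programs depend on $\Theta$ only through the readable residuals. In orthonormal coordinates for these residuals and the offsets, with \eqref{c2} eliminated, the feasible set has radius $O(\sigma\sqrt{nN})$. By Theorem \ref{general}(i) below, it contains a ball whose radius is smaller by only a polynomial factor. The ellipsoid method thus implements Algorithm \ref{algo 1} with polynomially many arithmetic operations, however large the states are.

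\section{Main Ideas and Proof Strategy}\label{ideas}
We first recall what goes wrong in an explosive system \cite{pm}. Take $n=p=2$, a linear activation, $B=I$ and $A=aI$ with $a>1$. Then $a^{-t}h_t$ converges, and any $v$ orthogonal to the limit satisfies
\[
v^Th_t=-\sum_{k\geq0}a^{-k-1}v^T(u_{t+k}+d_{t+k}).
\]
This combination of present states reveals the disturbance that is about to act, and least squares uses it to fit the disturbance. It also reveals the coming inputs. Since we know the inputs, we can detect it.

In a nonlinear system the dependence on the future has no such formula. We show that the $n+1$ tests $\mu_0,\dots,\mu_n$ nevertheless suffice. Condition on $(h_0,(d_t),(w_t))$ and set
\[
q_t=u_t+Kh_t+Pd_t.
\]
Then $z_t=Bq_t$, and $q_t$ is a Markov chain:
\begin{equation}\label{chain}
q_t=F_t(q_{t-1})+u_t,\qquad F_t(q)=K\phi(Bq)+Kw_{t-1}+Pd_t.
\end{equation}
Here $F_0$ is understood as the constant $Kh_0+Pd_0$. With $\Phi_t=\operatorname{diag}(\phi'(z_t))$, define
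\[
\psi_t=u_t-B^T\Phi_tK^Tu_{t+1}.
\]
Call a quantity \emph{local at $t$} if it is a function of $(q_{t-1},q_t,q_{t+1})$. The vectors $x_t,x_{t+1},z_t,z_{t+1}$ and $\psi_t$ are all local at $t$.

\begin{lemma}[Two-sided integration by parts]\label{ibp}
Let $T\subset\{0,\dots,N-1\}$ contain no two consecutive integers, and let $\Gc$ be generated by the $q_s$ with $s\notin T$. Given $\Gc$, the vectors $(q_t)_{t\in T}$ are independent. If $t\in T$ and $f$ is local at $t$, bounded, and Lipschitz in $q_t$, then
\[
\E[f\psi_t\mid\Gc]=\E[\nabla_{q_t}f\mid\Gc].
\]
\end{lemma}

Conditional independence lets us use VC theory, which is insensitive to the size of the states. The identity then holds for time averages, simultaneously for all candidates $\Theta$. The gradient of a residual is linear in $\Theta-\Ts$, so a wrong candidate has residuals that correlate with $\psi_t$. Although $\psi_t$ is not observed, it is a combination of our tests. If $p_j,k_j$ are the columns of $P,K$, then
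\begin{equation}\label{combine}
\av{f_t\psi_t}=\mu_0(f)-B^T[k_j^T\mu_j(f)]_{j},\qquad
p_j^T\av{f_t\psi_t}=p_j^T\mu_0(f)-k_j^T\mu_j(f).
\end{equation}

Two difficulties remain. First, the gate depends on the inputs, so even the true gated residual $g_{t,i}d_{t,i}$ can fail the tests. Its bias in each test is proportional to a single weighted average of the disturbance, and one offset removes it. Second, the coefficients in \eqref{combine} are unknown. Constraint \eqref{c3} makes the losses so insensitive to $\hat K$ that updating it contracts its error. The next theorem collects these facts.

\begin{theorem}[General result]\label{general}
In the setting of Theorem \ref{main thm}, with probability at least $1-e^{-m}$, the following statements hold whenever the trajectory is $\alpha$-active, $N\geq Cm/\alpha^2$ and $\eps\leq c$.
\begin{itemize}
\item[(i)] With suitable offsets, $\Ts$ belongs to $\Cc$ and satisfies each inequality constraint with its right side halved. At this point $\Lc_1(K)+\Lc_2(P,K)\leq C\rho\eps$.
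\item[(ii)] At every point of $\Cc$, writing $\Theta-\Ts=[\Delta_A~\Delta_B]$,
\[
\alpha\tf{\Delta_B}\leq C\rho\,(\Lc_1(K)+\eps),\qquad
\alpha\tf{\Delta_A-\Delta_BK}\leq C(\Lc_2(P,K)+\rho\eps).
\]
\item[(iii)] At every point of $\Cc$, for all $\hat P,\hat K$,
\begin{align*}
|\Lc_1(\hat K)-\Lc_1(K)|&\leq C\rho\eps\tf{\hat K-K},\\
|\Lc_2(\hat P,\hat K)-\Lc_2(P,K)|&\leq C\rho\eps\tf{\hat K-K}+C(1+\sigma\rho)\tf{\hat P-P}.
\end{align*}
\end{itemize}
\end{theorem}

\section{Learning with Additive Noise by SGD}
We now consider
\begin{equation}\label{additive}
h_{t+1}=\phi(Ah_t+Bu_t)+w_t,
\end{equation}
where $\phi$ is $\beta$-increasing and the $w_t$ are i.i.d.\ $\Nn(0,\Sigma)$, independent of $h_0$. The covariance $\Sigma\preceq\sigma^2I_n$ is unknown. The slopes $s_{t,j}$ are no longer observed, so Algorithm \ref{algo 1} does not apply.

In this model, $w_t$ affects the states after $h_{t+1}$ only through $u_{t+1}+Kw_t$. That vector is independent of $w_t-G_\star u_{t+1}$, where $G_\star=\Sigma K^T$. Hence the corrected targets $h_{t+1}-G_\star u_{t+1}$, $t\in S$, follow a regression model whose noise is independent of the whole design. We do not know $G_\star$. We estimate it once per epoch, and confine the iterates to a set on which the estimation error has little effect.

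Let $X,Y,U$ have rows $x_t^T,h_{t+1}^T,u_{t+1}^T$ for $t\in S$. Define
\[
\|\Delta\|_X=\tf{X\Delta^T}/\sqrt M,\qquad \ell_t=x_t^T(X^TX)^{-1}x_t,\qquad R(\Theta)=\phi^{-1}(Y)-X\Theta^T.
\]
Let $\Pi$ be the projection, in the norm $\|\cdot\|_X$, onto the ellipsoid
\[
\Ec=\big\{\Theta:\ \tf{U^TR(\Theta)}^2+m\tf{R(\Theta)}^2\leq C_1\beta^{-2}\sigma^2nmM\big\}.
\]

\begin{algorithm}[t]
\caption{SGD with corrected targets}\label{algo 2}
\begin{algorithmic}[1]
\State {\bf Inputs:} One trajectory, the bounds $\sigma,\beta$, and any initialization $\Theta_0$.
\State $\Theta\gets\Pi(\Theta_0)$ and $\eta\gets(n+p)/M$
\For{epochs $k=1,2,\dots$}
\State Let $E$ be $(Y-\phi(X\Theta^T))/\sqrt M$ with its singular values capped at $2\sigma$.
\State Writing $\Theta=[\hat A~\hat B]$, set $G\gets E^TE\,(\pinv(\hat B)\hat A)^T$.
\For{$\lceil4M/\beta\rceil$ steps}
\State Draw $t\in S$ with probability $\ell_t/(n+p)$.
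\State $\Theta\gets\Pi\big(\Theta-\eta\,\ell_t^{-1}(\phi(\Theta x_t)-h_{t+1}+Gu_{t+1})\,x_t^T(X^TX)^{-1}\big)$
\EndFor
\State $\Theta_k\gets\Theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[SGD without stability]\label{sgd thm}
Consider \eqref{additive} under Assumption \ref{ass}, and let $N\geq Cm$. With probability at least $1-e^{-m}$ over the trajectory, Algorithm \ref{algo 2} satisfies, for all $k\geq1$,
\[
\E\tf{\Theta_k-\Ts}^2\leq C\,\frac{\rho^4}{\beta^6}\Big(1+\frac{\sigma^2\rho^3}{\beta}\Big)^2\,\sigma^2n\Big(2^{-k}+\frac mN\Big).
\]
The expectation is over the indices drawn by the algorithm.
\end{theorem}

After $O(\beta^{-1}\log N)$ passes over the data, the error has the order of the lower bound in Lemma \ref{lower}, for bounded $\rho,\sigma,1/\beta$. Once $\Ec$ has been diagonalized, each projection requires solving one scalar equation.

\section{Conclusions}
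A single trajectory suffices to learn a fully actuated state equation in polynomial time and at the optimal rate, with no stability assumption. This remains true for ReLU and for arbitrary bounded disturbances independent of the inputs, provided the neurons are active. Our methods leave the following questions open.
\begin{itemize}
\item {\bf Fewer inputs:} We use $p\geq n$ to cancel a perturbation of the state in one step. For $p<n$, a quantitative form of nonlinear controllability would be needed.
\item {\bf Other noise models:} Theorem \ref{sgd thm} relies on Gaussian noise. We do not know an efficient method for explosive nonlinear systems with general additive noise or with measurement noise.
\item {\bf Streaming:} Both algorithms revisit the data. Is there a one-pass gradient method with the same guarantees?
\end{itemize}

\appendix
\section{Properties of the Trajectory}
In this appendix and the next, we condition on $(h_0,(d_t),(w_t))$ and assume $M\geq m$. Put $\tau=\sqrt{m/M}$, so that $\eps=\sigma\tau\sqrt n$. Let $\Fc_t$ be generated by $u_0,\dots,u_t$. An event is \emph{likely} if it fails with probability at most $e^{-10m}$. Each proof uses fewer than $100m^2$ likely events, so they hold together with probability at least $1-e^{-2m}$.

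\begin{proof}[Proof of Lemma \ref{ibp}]
By \eqref{chain}, the density of $(q_0,\dots,q_N)$ is proportional to $\prod_t\exp(-|q_t-F_t(q_{t-1})|^2/2)$. No factor contains two variables indexed by $T$. Given $\Gc$, these variables are therefore independent, with densities
\[
\pi_t(q)\propto\exp\Big(-\tfrac12|q-F_t(q_{t-1})|^2-\tfrac12|q_{t+1}-F_{t+1}(q)|^2\Big).
\]
The rows of $B$ are nonzero, so $F_{t+1}$ has Jacobian $K\Phi_tB$ at almost every $q_t$. Thus $\nabla\pi_t=-\psi_t\pi_t$ almost everywhere. The function $f\pi_t$ is locally Lipschitz, and both it and its gradient decay at a Gaussian rate. Its gradient therefore integrates to zero, which is the claimed identity.
\end{proof}

We always compute conditional expectations with the densities $\pi_t$, holding any parameters of $f$ fixed. The identity then holds for all parameter values at once, and data-dependent values may be substituted afterwards.

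Call a random vector $v$ \emph{$\kappa$-subgaussian} if $\E e^{a^Tv}\leq e^{\kappa^2|a|^2/2}$ for all $a$. We use the following standard criterion \cite{ver}. If $v$ is centered, $u$ is standard normal, $\kappa\geq1$ and $|a^Tv|\leq|a^Tu|+\kappa|a|$ for all $a$, then $v$ is $C\kappa$-subgaussian.

\begin{lemma}[Martingale bounds]\label{mart}
(a) Let $v_k$ be an adapted sequence in dimension at most $m$. Suppose that $v_k$ is $\kappa_k$-subgaussian given the past, with $\kappa_k$ deterministic. It is likely that $|\sum_kv_k|\leq C(m\sum_k\kappa_k^2)^{1/2}$.

(b) Let $T$ be as in Lemma \ref{ibp} with $|T|=M$. For each unit vector $a$,
\begin{equation}\label{mgf}
\E\exp\Big(\sum_{t\in T}(a^T\psi_t)^2/4\rho^2\Big)\leq2^{M/2}.
\end{equation}
It is likely that $\|\sum_{t\in T}\psi_t\psi_t^T\|\leq C\rho^2M$.
\end{lemma}
\begin{proof}
In (a), iterated conditioning shows that the sum is $(\sum\kappa_k^2)^{1/2}$-subgaussian. Apply the Chernoff bound on a $1/2$-net of the unit sphere with at most $5^m$ points.

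For (b), integrate first over $u_{t+1}$ and then over $u_t$. Since $1+\|K\|^2\|B\|^2\leq\rho^2$, the vector $\psi_t$ is $\rho$-subgaussian given $\Fc_{t-1}$. Writing $e^{x^2/4}=\E e^{\gamma x/\sqrt2}$ with $\gamma\sim\Nn(0,1)$, we obtain $\E[e^{(a^T\psi_t)^2/4\rho^2}\mid\Fc_{t-1}]\leq\sqrt2$. The earlier terms of the sum are $\Fc_{t-1}$-measurable, so \eqref{mgf} follows. Markov's inequality and the same net give the last claim.
\end{proof}

\begin{lemma}[Uniform deviations]\label{unif}
Let $T,\Gc$ be as in Lemma \ref{ibp} with $|T|=M$. Let $a_t\in[-1,1]$ and $y_t\in\R^l$ be local at $t$, where $l\leq m+1$. Let $\omega:\R\to[-1,1]$ be monotone. Take either $\xi_t=1$ for all $t$ or $\xi_t=\psi_t/\rho$ for all $t$. It is likely that
\[
\sup_{v\in\R^l}\Big|\frac1M\sum_{t\in T}\Big(a_t\,\omega(v^Ty_t)\,\xi_t-\E[a_t\,\omega(v^Ty_t)\,\xi_t\mid\Gc]\Big)\Big|\leq C\tau.
\]
\end{lemma}
\begin{proof}
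First take the scalar weights $\xi_t=1$ or $\xi_t=b^T\psi_t/\rho$, for a fixed unit vector $b$. Let $Z$ be $M$ times the supremum, and put $Q=(\sum_t\xi_t^2)^{1/2}$. By \eqref{mgf}, $Q^2>4(M+s)$ has probability at most $e^{-s}$. Hence $\|Q\|_{L^m}\leq C\sqrt M$.

The summands are independent given $\Gc$. Symmetrizing conditionally with independent signs $\gamma_t$ gives
\[
\|Z\|_{L^m}\leq2\|Z'\|_{L^m},\qquad Z'=\sup_v\Big|\sum_t\gamma_ta_t\xi_t\,\omega(v^Ty_t)\Big|.
\]
Now fix the whole trajectory. The functions $y\mapsto\omega(v^Ty)$ form a bounded VC-subgraph class of dimension $O(m)$. Under any probability measure, their $L^2$ covering number at scale $s\leq1$ is at most $(C/s)^{Cm}$ \cite[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{vw}. Use the measure that gives $y_t$ mass $\xi_t^2/Q^2$. Dudley's inequality yields $\E_\gamma Z'\leq C\sqrt m\,Q$. Changing $\gamma_t$ changes $Z'$ by at most $2|\xi_t|$, so the bounded differences inequality gives $(\E_\gamma Z'^m)^{1/m}\leq C\sqrt m\,Q$.

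Thus $\|Z\|_{L^m}\leq C\sqrt{mM}$. By Markov's inequality, $Z\leq Ce^{12}\sqrt{mM}$ except with probability $e^{-12m}$. For vector weights, take a union bound over $b$ in a $1/2$-net of size at most $5^p\leq e^{2m}$.
\end{proof}

The indicator of an interval is a difference of two monotone functions, so the lemma also applies to it. From now on, $\Gc$ corresponds to $T=S$, and $\av{f_t}_\Gc=M^{-1}\sum_{t\in S}\E[f_t\mid\Gc]$. For $v=[a^T~b^T]^T$ we have $v^Tx_t=(a-K^Tb)^Th_t+b^T(q_t-Pd_t)$. Consequently,
\begin{equation}\label{grad}
\nabla_{q_t}(v^Tx_t)=b,\qquad\nabla_{q_{t-1}}(v^Tx_t)=B^T\Phi_{t-1}(a-K^Tb).
\end{equation}

\begin{proof}[Proof of Lemma \ref{excite}]
Let $f_t$ be $v^Tx_t$ clipped to $[-1,1]$, and let $\iota_t=\mathbf 1\{|v^Tx_t|<1\}$. Let $\Gc'$ correspond to $T=\{0,2,\dots,N-2\}$, and define $\av{\cdot}_{\Gc'}$ accordingly. Lemma \ref{ibp}, \eqref{grad} and $P^TB^T=I$ give
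\[
\av{f_t\psi_t}_\Gc=\av{\iota_t}_\Gc\,b,\qquad
P^T\av{f_t\psi_{t-1}}_{\Gc'}=\av{\iota_t\Phi_{t-1}}_{\Gc'}(a-K^Tb).
\]
By Cauchy--Schwarz and Lemma \ref{mart}(b), the empirical versions of the left sides have norm at most $C\rho$. By Lemma \ref{unif}, so do the left sides themselves, for all $v$.

Suppose that $\av{(v^Tx_t)^2}\leq1/2$. Then $\av{\iota_t}\geq1/2$. Since $M\geq Cm$, Lemma \ref{unif} shows that both conditional averages of $\iota_t$ are at least $1/4$. Hence $|b|\leq C\rho$ and $|a-K^Tb|\leq C\rho/\beta$, so
\[
|v|\leq|a-K^Tb|+(1+\|K\|)|b|\leq C\rho^2/\beta.
\]
The lemma follows by homogeneity.
\end{proof}

\section{Properties of the Convex Programs}
This appendix proves Theorem \ref{general}. Let $b_i^T$ be the $i$th row of $B$, so that $|b_i|\leq\rho$. With $\Delta=\Theta-\Ts$, the residual is $r_t=d_t-\Delta x_t$.

\subsection{Feasibility of the true weights}\label{feas}
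At $\Theta=\Ts$ we have $r_t=d_t$. Choose
\[
\lambda_i=\frac{\av{g'_{t,i}d_{t,i}}}{\av{g'_{t,i}}},\qquad
\lambda_{ij}=\frac{\av{s_{t,j}g'_{t+1,i}d_{t+1,i}}}{\av{s_{t,j}g'_{t+1,i}}},
\]
with $0/0=0$. The weights are nonnegative, so the offsets lie in $[-\sigma,\sigma]$. This gives \eqref{c1} with half the bound, and \eqref{c2}.

Put $e_{t,i}=g_{t,i}u_t-g'_{t,i}b_i$. By ordinary Gaussian integration by parts in $u_t$, this vector is centered given $\Fc_{t-1}$. It is therefore conditionally $C\rho$-subgaussian. Our choice of offsets gives the first two of the following identities, and the last two hold by definition:
\begin{align*}
\mu_0(f^i)&=\av{(d_{t,i}-\lambda_i)\,e_{t,i}},&
\mu_j(f^{ij})&=\av{(d_{t+1,i}-\lambda_{ij})\,s_{t,j}e_{t+1,i}},\\
\mu_j(f^i)&=\av{(d_{t,i}-\lambda_i)\,g_{t,i}s_{t,j}u_{t+1}},&
[k_j^T\mu_j(f^i)]_j&=\av{(d_{t,i}-\lambda_i)\,g_{t,i}\Phi_tK^Tu_{t+1}}.
\end{align*}
The offsets depend on the whole trajectory, but not on $t$. Each right side is thus one martingale average minus an offset times another. Applying Lemma \ref{mart}(a) to the two separately bounds each vector by $C\sigma\rho\tau$. This gives \eqref{c3} with half the bound when $C_0$ is large. It also gives $\Lc_1(K)\leq C\rho\eps$.

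For deterministic vectors $a_t\in[-\sigma,\sigma]^n$, let $V(a)=\av{(a_t\odot g_{t+1})u_t^T}$. Given $\Fc_{t-1}$ and $u_{t+1}$, the vector $a_t\odot g_{t+1}$ is a $\sigma\rho$-Lipschitz function of $u_t$. By Gaussian integration by parts, the mean of the $t$th summand given $\Fc_{t-1}$ is the expected Jacobian of this function. Its spectral norm is at most $\sigma\rho$. After subtracting these means, each row is an average of conditionally $C\sigma$-subgaussian martingale differences. By Lemma \ref{mart}(a), each such row has norm at most $C\sigma\tau$. Therefore
\begin{equation}\label{Vbound}
\|V(a)\|\leq\sigma\rho+C\eps\leq1+\sigma\rho.
\end{equation}
We require this event for $a_t=d_{t+1}$, which gives \eqref{c4} with half the bound, and for $a_t=\sigma\mathbf 1$. This proves (i) apart from the bound on $\Lc_2$, which is obtained next.

\subsection{Small losses force small errors}
Let $[r]$ be $r$ clipped to $[-3\sigma,3\sigma]$, and put $\iota_{t,i}=\mathbf 1\{|r_{t,i}|<3\sigma\}$. The residual $r_{t,i}$ is a linear function of $(x_t,d_{t,i})\in\R^{n+p+1}$. Lemma \ref{unif} therefore applies to every average below, uniformly in $\Theta$ and in the bounded offsets. At a point of $\Cc$, constraint \eqref{c1} gives
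\begin{equation}\label{noclip}
[r_{t,i}]=r_{t,i}\quad\text{and}\quad\iota_{t,i}=1\qquad\text{whenever }g_{t,i}>0.
\end{equation}

\noindent{\bf Input weights:} Let $\delta_i^T$ be the $i$th row of $\Delta_B$. By \eqref{grad}, $\nabla_{q_t}r_{t,i}=-\delta_i$. Also $\nabla_{q_t}g_{t,i}=g'_{t,i}b_i$. Lemma \ref{ibp} gives
\[
\av{g_{t,i}([r_{t,i}]-\lambda_i)\psi_t}_\Gc
=\av{g'_{t,i}([r_{t,i}]-\lambda_i)}_\Gc\,b_i-\av{g_{t,i}\iota_{t,i}}_\Gc\,\delta_i.
\]
By Lemma \ref{unif}, these three conditional averages differ from their empirical versions by at most $C\sigma\rho\tau$, $C\sigma\tau$ and $C\tau$. By \eqref{noclip} and \eqref{c2}, the empirical versions are $\av{f^i_t\psi_t}$, $0$ and $\av{g_{t,i}}\geq\alpha$. Since $C\tau\leq\alpha/2$,
\[
\tfrac\alpha2|\delta_i|\leq|\av{f^i_t\psi_t}|+C\sigma\rho\tau
\leq\rho\,\big|[k_j^T\mu_j(f^i)]_j\big|+C\sigma\rho\tau.
\]
The second step uses \eqref{combine} and \eqref{c3}. Squaring and summing over $i$ proves the first inequality in (ii).

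\medskip
\noindent{\bf State weights:} Let $\zeta_i^T$ be the $i$th row of $\Delta_A-\Delta_BK$. For $t\in S$, the gate $g_{t+1,i}$ is $\Gc$-measurable, and $\nabla_{q_t}r_{t+1,i}=-B^T\Phi_t\zeta_i$ by \eqref{grad}. Lemma \ref{ibp} gives
\begin{equation}\label{stateibp}
P^T\av{g_{t+1,i}[r_{t+1,i}]\psi_t}_\Gc=-D_i\zeta_i,\qquad\av{g_{t+1,i}\psi_t}_\Gc=0,
\end{equation}
where $D_i=\av{g_{t+1,i}\iota_{t+1,i}\Phi_t}_\Gc$ is diagonal. By Lemma \ref{unif} and \eqref{noclip}, its $j$th diagonal entry is at least $\av{g_{t+1,i}s_{t,j}}-C\tau\geq\alpha/2$.

By \eqref{combine} and \eqref{noclip}, the $i$th row of the matrix defining $\Lc_2(P,K)$ is the transpose of
\[
P^T\av{g_{t+1,i}[r_{t+1,i}]\psi_t}-[\lambda_{ij}]_j\odot P^T\av{g_{t+1,i}\psi_t}.
\]
By Lemma \ref{unif} and \eqref{stateibp}, this vector is within $C\sigma\rho\tau$ of $-D_i\zeta_i$. Hence
\[
\Big|\Lc_2(P,K)-\Big(\sum_i|D_i\zeta_i|^2\Big)^{1/2}\Big|\leq C\rho\eps.
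\]
This proves the second inequality in (ii). At $\Ts$ every $\zeta_i$ vanishes, so it also completes (i).

\subsection{Sensitivity of the losses}
Replace $K$ by $\hat K$ in either loss. By \eqref{c3}, the $(i,j)$ entry of its matrix changes by at most $C_0\sigma\rho\tau|\hat k_j-k_j|$. The change in Frobenius norm is at most $C_0\rho\eps\tf{\hat K-K}$.

Now replace $P$ by $\hat P$, and let $V$ be the matrix in \eqref{c4}. The matrix defining $\Lc_2$ changes by
\[
V(\hat P-P)-[\lambda_{ij}/\sigma]_{ij}\odot\big(V(\sigma\mathbf 1)\,(\hat P-P)\big).
\]
By \eqref{c1}, \eqref{c4} and \eqref{Vbound}, this has Frobenius norm at most $4(1+\sigma\rho)\tf{\hat P-P}$. This proves (iii) and completes the proof of Theorem \ref{general}.\qed

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{main thm}}
\begin{proof}
Since $\alpha\leq1\leq\rho$, the condition $\delta_N\leq1$ implies $\eps\leq c$. We may thus work on the event of Theorem \ref{general}. Consider a round that starts with $\kappa=\tf{\hat K-K}$.

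Compare the solution of the first program with $\Ts$. By (i) and (iii), it has $\Lc_1(K)\leq C\rho\eps(1+\kappa)$. Part (ii) and Lemma \ref{pinv} give
\[
\tf{\hat P-P}\leq C\rho^2\eps(1+\kappa)/\alpha.
\]
The same comparison shows that the solution of the second program has
\[
\Lc_1(K)+\Lc_2(P,K)\leq C(1+\sigma\rho)\rho^2\eps(1+\kappa)/\alpha.
\]
For this solution,
\[
\tf{\hat\Theta-\Ts}\leq\tf{\Delta_A-\Delta_BK}+\rho\tf{\Delta_B},\qquad
\tf{\hat P\hat A-K}\leq\tf{\Delta_A}+\rho\tf{\hat P-P}.
\]
By (ii), both quantities are at most $C(1+\sigma\rho)\rho^4\eps(1+\kappa)/\alpha^2$. This is at most $\delta_N(1+\kappa)/4$ when the constant in $\delta_N$ is large enough.

Thus each round replaces $\kappa$ by at most $(1+\kappa)/4$. Initially $\kappa=\tf K\leq\rho\sqrt n$. After $k$ rounds, $\kappa\leq4^{-k}\rho\sqrt n+1/3$. The last round therefore starts with $\kappa\leq1$, and its output has error at most $\delta_N/2$.
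\end{proof}

\subsection{Proof of Theorem \ref{sgd thm}}
\begin{proof}
Keep $\tau=\sqrt{m/M}$ and $\eps=\sigma\tau\sqrt n$, and put $\nu=1+\sigma\rho$. Let $W$ have rows $w_t^T$ for $t\in S$, and let $\Xi_\star=W-UG_\star^T$.

\medskip
\noindent{\bf i) Independence:} The pairs $(w_t,u_{t+1})$ are independent of each other and of $(h_0,u_0)$. The jointly Gaussian vectors
\[
\xi_t=w_t-\Sigma K^Tu_{t+1},\qquad v_t=u_{t+1}+Kw_t
\]
have cross-covariance $\Sigma K^T-\Sigma K^T=0$, so they are independent. We have $q_{t+1}=K\phi(Bq_t)+v_t$, and $x_t$ is a function of $q_{t-1}$ and $(w_{t-1},u_t)$. Hence $X$ is a function of $(h_0,u_0)$, the pairs $(w_t,u_{t+1})$ with $t$ even, and the vectors $v_t$ with $t$ odd. It follows that $\Xi_\star$ is independent of $X$. Its rows are i.i.d.\ Gaussian with covariance $\Sigma+G_\star G_\star^T\preceq\sigma^2\nu^2I$.

Let $\Pi_X$ be the orthogonal projection onto the column space of $X$, which has dimension at most $m$. By the standard bounds for Gaussian matrices \cite{ver} and $M\geq Cm$, each of the following is likely:
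\begin{equation}\label{gauss}
\|U\|\leq2\sqrt M,\quad\|W\|\leq2\sigma\sqrt M,\quad
\|W^TW/M-\Sigma\|\leq C\sigma^2\tau,\quad\|\Pi_X\Xi_\star\|\leq C\sigma\nu\sqrt m.
\end{equation}
We also assume the event of Lemma \ref{excite}, on which
\begin{equation}\label{normcmp}
\tf\Delta\leq C\rho^2\beta^{-1}\|\Delta\|_X\quad\text{for all }\Delta.
\end{equation}

\noindent{\bf ii) The ellipsoid:} The $(t,i)$ entry of $R(\Ts)$ is $\phi^{-1}(\phi(z_{t,i})+w_{t,i})-z_{t,i}$, whose magnitude is at most $|w_{t,i}|/\beta$. Given $h_0$ and the whole noise sequence, this entry is $\Fc_t$-measurable. By Lemma \ref{mart}(a), each column of $U^TR(\Ts)$ is likely to have norm at most $C\sqrt m\|W\|/\beta$. Together with \eqref{gauss}, this gives $\Ts\in\Ec$ when $C_1$ is large.

All these events hold with probability at least $1-e^{-m}$, and we now fix such a trajectory. For $\Theta\in\Ec$ and $\Delta=\Theta-\Ts$, we have $X\Delta^T=R(\Ts)-R(\Theta)$. Therefore
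\begin{equation}\label{inE}
\tf{U^TX\Delta^T}\leq CM\eps/\beta,\qquad\tau\|\Delta\|_X\leq C\eps/\beta.
\end{equation}

\noindent{\bf iii) The correction:} Consider an epoch that starts at error $D=\|\Theta-\Ts\|_X$. Capping singular values is the Frobenius projection onto a spectral norm ball, and this ball contains $W/\sqrt M$. Since $\phi$ is $1$-Lipschitz, $\tf{E-W/\sqrt M}\leq D$. Hence
\[
\tf{E^TE-\Sigma}\leq4\sigma D+C\sigma\eps.
\]
Lemma \ref{pinv} and \eqref{normcmp} give $\tf{\pinv(\hat B)\hat A-K}\leq C\rho^3D/\beta$. Using $\|E^TE\|\leq4\sigma^2$ and $\|K\|\leq\rho$, we obtain
\begin{equation}\label{Gerr}
\gamma:=\tf{G-G_\star}\leq\Lambda(D+\eps),\qquad\Lambda=C(1+\sigma^2\rho^3/\beta)\geq\nu.
\end{equation}

\noindent{\bf iv) One step:} Let $\Delta$ be the error of the current iterate. Let $H=\phi(X\Theta^T)-\phi(X\Ts^T)$ and $\Xi=W-UG^T$. The rows of $H-\Xi$ are the vectors $\phi(\Theta x_t)-h_{t+1}+Gu_{t+1}$ used by the algorithm. Write $\bullet$ for the Frobenius inner product. The projection $\Pi$ does not increase the distance to $\Ts$. Expanding the square and averaging over the sampled index, the next error $\Delta_+$ satisfies
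\[
M\big(\E\|\Delta_+\|_X^2-\|\Delta\|_X^2\big)\leq-\frac2M(H-\Xi)\bullet X\Delta^T+\frac\eta M\tf{H-\Xi}^2.
\]
The slopes of $\phi$ lie in $[\beta,1]$, so $H\bullet X\Delta^T\geq\max\{\tf H^2,\beta M\|\Delta\|_X^2\}$. As $\eta\leq\tau^2\leq1/2$, the right side above is at most
\[
-\beta\|\Delta\|_X^2+\frac2M\,\Xi\bullet X\Delta^T+\frac{2\tau^2}M\tf\Xi^2.
\]
Substitute $\Xi=\Xi_\star-U(G-G_\star)^T$. By \eqref{gauss} and \eqref{inE},
\[
\frac1M\,\Xi\bullet X\Delta^T\leq C\nu\eps\|\Delta\|_X+\frac{C\gamma\eps}\beta,\qquad
\frac{\tau^2}M\tf\Xi^2\leq C(\nu^2\eps^2+\tau^2\gamma^2).
\]
In the first bound, the constraint $\Ec$ makes $\gamma$ appear multiplied by $\eps$ rather than by $\|\Delta\|_X$. This is why no smallness condition on $\sigma$ is needed. Young's inequality now gives
\[
\E\|\Delta_+\|_X^2\leq\Big(1-\frac\beta{2M}\Big)\|\Delta\|_X^2+\frac CM\Big(\frac{\nu^2\eps^2}\beta+\frac{\gamma\eps}\beta+\tau^2\gamma^2\Big).
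\]

\noindent{\bf v) One epoch:} Iterate this bound $\lceil4M/\beta\rceil$ times. Conditionally on the start of the epoch, its final error $D_+$ obeys
\[
\E D_+^2\leq\frac{D^2}4+\frac C\beta\Big(\frac{\nu^2\eps^2}\beta+\frac{\gamma\eps}\beta+\tau^2\gamma^2\Big)
\leq\frac{D^2}2+\frac{C\Lambda^2\eps^2}{\beta^4}.
\]
The last step uses \eqref{Gerr}, Young's inequality for the term $\Lambda D\eps/\beta^2$, and the bound $\tau\gamma\leq C\Lambda\eps/\beta$, which follows from \eqref{inE}. By \eqref{inE}, the first epoch starts with $D^2\leq C\sigma^2n/\beta^2$. Thus
\[
\E\|\Theta_k-\Ts\|_X^2\leq C\Lambda^2\beta^{-4}\sigma^2n\,(2^{-k}+m/N),
\]
and \eqref{normcmp} completes the proof.
\end{proof}

\section{Supplementary Results}
The following two facts are standard.

\begin{lemma}[Regularized pseudo-inverse]\label{pinv}
For every $B'\in\R^{n\times p}$, we have $\|\pinv(B')\|\leq1$ and $\tf{\pinv(B')-P}\leq4\tf{B'-B}$.
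\end{lemma}
\begin{proof}
Let $\tilde B$ be $B'$ with its small singular values raised to $1$, and put $\tilde P=\pinv(B')$. Clearly $\|\tilde P\|\leq1$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, and $s_{\min}(B)\geq1$. Hence $\tf{\tilde B-B'}\leq\tf{B-B'}$, and $Z=\tilde B-B$ satisfies $\tf Z\leq2\tf{B'-B}$. From $BP=I$ and $(I-\tilde P\tilde B)\tilde B^T=0$ we get
\[
\tilde P-P=-\tilde PZP+(I-\tilde P\tilde B)Z^T(BB^T)^{-1}.
\]
Every factor other than $Z$ and $Z^T$ has spectral norm at most $1$.
\end{proof}

\begin{lemma}[Minimax lower bound]\label{lower}
Let $N\geq\sigma^2np$, and suppose it is known that $A=0$ and $1\leq s_{\min}(B)\leq\|B\|\leq3$. In \eqref{main rel} with a suitable i.i.d.\ centered disturbance bounded by $\sigma$, and in \eqref{additive} with $\Sigma=\sigma^2I$, every estimator has
\[
\sup_B\E\tf{\hat B-B}^2\geq c\,\sigma^2n(n+p)/N.
\]
\end{lemma}
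\begin{proof}
Let $B$ range over $2[I_n~0]+\delta\{\pm1\}^{n\times p}$, where $\delta=c\sigma/\sqrt N$. These matrices satisfy the stated bounds. In \eqref{main rel}, give the entries of $d_t$ the density $\sigma^{-1}\cos^2(\pi x/2\sigma)$ on $[-\sigma,\sigma]$, and reveal $z_t$ to the estimator. In both models, the samples are i.i.d.\ and the noise has Fisher information at most $\pi^2/\sigma^2$.

Flipping the sign in position $(i,j)$ shifts one coordinate of the $t$th response by at most $2\delta|u_{t,j}|$. The squared Hellinger distance between the two laws of the data is therefore at most $CN\delta^2/\sigma^2$, which is small when $c$ is small. Assouad's lemma \cite[Theorem 2.12]{tsy} gives a risk of order at least $np\delta^2$. Finally, $p\geq(n+p)/2$.
\end{proof}

\end{document}
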